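# Sharp efficiency bounds for exponential smoothing under completely monotone drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much accuracy is lost when a time-varying process, observed in white noise that is uncorrelated with it, is forecast by simple exponential smoothing. We assume that the drift is completely monotone. This covers random walks, mixtures of AR(1) processes with non-negative coefficients, functions of stationary reversible Markov chains with non-negative spectrum, and several long-memory models. With a well-chosen smoothing constant, the long-run mean squared error is at most 5/4 times that of the optimal linear forecast one step ahead, and at most 4/3 times at every horizon. Both constants are sharp. For Gaussian processes, and hence in a min-max sense, the comparison includes nonlinear forecasts. For one-step forecasts, the best average of $n$ exponential smoothers has worst-case relative excess error $\exp(-\pi\sqrt{2n}+O(\log n))$, and no stable time-invariant linear recursion with $n$ states improves the exponent.

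**Keywords:** exponential smoothing, robust estimation, time-varying parameters, completely monotone sequences, min-max prediction.

## 1 Introduction

A decision maker who tracks a changing parameter has to discount old measurements. The usual way to do so is exponential smoothing, which stores one number and has one tuning constant. Its record in practice is good (Gardner, 2006), although the processes it is applied to often fluctuate on many time scales at once.

One line of explanation identifies models for which the method is exactly optimal. Muth (1960) found the random walk observed in noise. Ledolter and Box (1978) showed that exact optimality is confined to a small family of ARIMA processes. A second line computes the loss in other parametric models. Cox (1961), the closest predecessor of our first theorem, compares exponential smoothing with the optimal linear predictor for a single AR(1) process, with or without noise. Tiao and Xu (1993) study multi-step forecasts under misspecification, and Proietti (2015) considers long memory.

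Den Boer (2013) replaces the model by an uncertainty set of processes and computes the min-max optimal weights for three such sets. For one of them he finds numerically that exponential weights lose about seven percent. He notes how few performance guarantees exist for exponential smoothing, and lists cumulative error, more general estimators and Markov chains as topics for further study. This suggests a general question: how much can be gained over exponential smoothing by optimizing the estimator, when the process is not confined to a parametric family?

In this paper we answer this question for completely monotone drift, defined in Section 2. Such a process has the second-order behavior of an arbitrary superposition of mean-reverting components and a random walk. The number of components, their time scales and the noise level are unrestricted. The results concern the long-run mean squared error with respect to the underlying parameter, so the ratios below are not diluted by the unavoidable noise in the next measurement.

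First, for every weight sequence there is an explicit smoothing constant whose one-step error is at most 5/4 times as large, simultaneously for all these processes and all noise levels. Second, the same holds at every horizon with the factor 4/3 and a smoothing constant that may depend on the horizon. Both factors are best possible. They carry over to every uncertainty set made up of such processes. Third, we determine the exponent at which the one-step loss vanishes when $n$ smoothers are averaged. As a consequence we obtain the min-max long-run one-step error, over all estimators, for possibly nonstationary processes whose mean squared changes obey a completely monotone bound.

We are not aware of earlier sharp guarantees for exponential smoothing on this class. The third result uses classical tools: canonical representations in the Markov moment problem (Krein and Nudelman, 1977), and the estimates of Blaschke products behind root-exponential rational approximation (Newman, 1964; Ganelius, 1976; Andersson, 1994). Song (2026) studies the state complexity of long-memory prediction. Our bound is uniform over all completely monotone drifts and noise levels, and is relative to the optimal error, however small that is. Min-max prediction through a least favorable spectrum is also classical (Franke, 1985).

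Section 2 describes the estimators and the processes. Section 3 contains the results, and Section 4 discusses their scope. The proofs are collected in the Appendix.

**Notation.** We write $\zeta=e^{i\omega}$, and $\oint$ for the average over the unit circle. For functions, $\|F\|_2^2=\oint|F|^2$. For vectors and sequences, $\|\cdot\|$ is the Euclidean norm. For $\rho\in[0,1)$, $P_\rho(\zeta)=(1-\rho^2)/|1-\rho\zeta|^2$ is the Poisson kernel. We use the convention $0^0=1$.

## 2 Forecasting a drifting process

Let $(Y(t))_{t\in\mathbb N}$ and $(\epsilon(t))_{t\in\mathbb N}$ be square-integrable processes in $\mathbb R^m$. We observe
$$z(t)=Y(t)+\epsilon(t).$$
Throughout, $E\langle\epsilon(s),\epsilon(t)\rangle=0$ for $s\ne t$, and $E\langle Y(s),\epsilon(t)\rangle=0$ for all $s,t$. Except in Section 3.4, $E\|\epsilon(t)\|^2=\sigma^2\ge0$ for all $t$.

An *estimator* $\hat Y(t)$ is any measurable function of $z(1),\dots,z(t)$. It is used to forecast $Y(t+h)$ for a given horizon $h\ge1$. Let $\mathcal W$ be the set of real sequences $w=(w_0,w_1,\dots)$ with $\sum_j w_j=1$ and $\sum_j j|w_j|<\infty$. Negative weights are allowed. For $w\in\mathcal W$ put
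$$\hat Y[w](t)=\sum_{j=0}^{t-1}w_jz(t-j),\qquad W(\zeta)=\sum_{j\ge0}w_j\zeta^j .$$
Exponential smoothing with constant $\alpha\in(0,1]$ has weights $w^\alpha_j=\alpha(1-\alpha)^j$. Note that $\|w^\alpha\|^2=\alpha/(2-\alpha)$.

The process $Y$ has *variogram* $\gamma$ if $E\|Y(t+j)-Y(t)\|^2=\gamma(j)$ for all $t$ and $j$. We call $\gamma$, and the drift of $Y$, *completely monotone* if
$$\gamma(j)=\int_{[0,1]}(1+\rho+\dots+\rho^{j-1})\,\mu(d\rho)\tag{1}$$
for a finite nonzero measure $\mu$. By Hausdorff's theorem, this says that the sequence $\gamma(j+1)-\gamma(j)$ is completely monotone. Examples are:

(i) a random walk, for which $\mu$ is a point mass at 1;

(ii) a stationary AR(1) process with coefficient $\rho\ge0$, for which $\mu$ is a point mass at $\rho$;

(iii) any square-integrable function of a stationary reversible Markov chain with non-negative spectrum, by the spectral theorem; this includes every stationary reversible continuous-time Markov process sampled at equal intervals;

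(iv) fractional Brownian motion with Hurst index at most $1/2$, and ARFIMA$(0,d,0)$ with $0<d<1/2$;

(v) sums of uncorrelated processes of these types.

## 3 Efficiency of exponential smoothing

The first proposition splits the error of a weighted average over the time scales in (1). For $\rho\in[0,1)$ define
$$b_h(w,\rho)=1-\rho^{2h}+\oint|W-\rho^h|^2P_\rho .\tag{2}$$
This is the steady-state error of $w$ for a noise-free AR(1) process with unit variance.

**Proposition 1.** *Let $Y$ have variogram (1) and let $w\in\mathcal W$. The function $\beta_h(w,\rho)=b_h(w,\rho)/(2-2\rho)$ extends continuously to $\rho=1$, and*
$$\lim_{t\to\infty}E\|\hat Y[w](t)-Y(t+h)\|^2=R_h(w):=\int\beta_h(w,\rho)\,\mu(d\rho)+\sigma^2\|w\|^2 .\tag{3}$$

Our benchmark is $R_h^*=\inf_{w\in\mathcal W}R_h(w)$, which depends on $\gamma$ and $\sigma$. When only these second moments are known, nonlinear estimators cannot improve on it.

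**Proposition 2.** *For every completely monotone $\gamma$ and every $\sigma\ge0$ there is a Gaussian pair $(Y,\epsilon)$ with these characteristics such that $E\|\hat Y(t)-Y(t+h)\|^2\ge R_h^*$ for all estimators and all $t$ and $h$.*

For $h=1$ there is a closed form. Put $D(\zeta)=1-\zeta W(\zeta)$ and
$$f(\zeta)=\sigma^2+\int\frac{1+\rho}{2|1-\rho\zeta|^2}\,\mu(d\rho),\qquad V=\exp\oint\log f .$$
Expanding the square in (2) gives $b_1(w,\rho)=\oint|D|^2P_\rho$. Therefore
$$R_1(w)+\sigma^2=\oint|D|^2f,\qquad R_1^*=V-\sigma^2 .\tag{4}$$
The second identity follows from Szegő's theorem, applied to the integrable density $g=|1-\zeta|^2f$. That theorem states that the infimum of $\oint|T|^2g$ over polynomials with $T(0)=1$ equals $\exp\oint\log g$ (Grenander and Szegő, 1958).

We now compare exponential smoothing with this benchmark one step ahead (Section 3.1) and at arbitrary horizons (Section 3.2). We then consider averages of smoothers (Section 3.3) and uncertainty sets given by an upper bound on the variogram (Section 3.4).

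### 3.1 One step ahead

The following theorem shows that any weight sequence can be replaced by exponential weights at a cost of at most 25 percent. The replacement requires no knowledge of the process.

**Theorem 1.** *Let $w\in\mathcal W$, and define $\alpha\in(0,1]$ by*
$$\frac{\alpha}{2-\alpha}=\min\Big\{1,\ \frac54\|w\|^2\Big\}.$$
*Then $R_1(w^\alpha)\le\frac54R_1(w)$ for every completely monotone $\gamma$ and every $\sigma$. Moreover,*
$$\sup_{\gamma,\sigma}\ \inf_{\alpha}\ \frac{R_1(w^\alpha)}{R_1^*}=\frac54 ,$$
*where the supremum is over completely monotone $\gamma$ and $\sigma\ge0$.*

The proof rests on a trade-off between tracking error and noise.

**Lemma 1.** *For $w\in\mathcal W$, $\rho\in[0,1)$ and $-1<\theta<\rho$,*
$$b_1(w,\rho)\ge\frac{1-\rho^2}{1-\rho\theta}\Big(1-\frac{\theta\|w\|^2}{\rho-\theta}\Big).$$

**Remark 1 (Role of complete monotonicity).** Some restriction on the process is needed. Let $Y(t)=(-1)^tS$ with a random sign $S$. This is a reversible chain with eigenvalue $-1$. Weighted averages can make the one-step error arbitrarily small, while every exponential smoother has error at least 1.

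### 3.2 Arbitrary horizons

At longer horizons there is an additional conflict. A slow component should be followed, whereas a component that will have died out by time $t+h$ should be ignored. One smoothing constant has to serve all components and also suppress the noise. The next theorem shows that this raises the worst-case factor only to 4/3.

**Theorem 2.** *For every $h\ge1$ and $w\in\mathcal W$ there is an $\alpha\in(0,1]$, depending only on $h$ and $w$, such that $R_h(w^\alpha)\le\frac43R_h(w)$ for every completely monotone $\gamma$ and every $\sigma$. Moreover,*
$$\sup_{h,\gamma,\sigma}\ \inf_\alpha\ \frac{R_h(w^\alpha)}{R_h^*}=\frac43 ,$$
*where the supremum is over $h\ge1$, completely monotone $\gamma$ and $\sigma\ge0$.*

The key to the proof is a limit on how differently one filter can treat two time scales.

**Lemma 2.** *Let $w\in\mathcal W$, $\rho,\rho'\in[0,1)$ and $r,r'\in\mathbb R$. Put $a=\frac{1-\rho}{1+\rho}$ and $a'=\frac{1-\rho'}{1+\rho'}$, and define $p,q\ge0$ by $p^2=\oint|W-r|^2P_\rho$ and $q^2=\oint|W-r'|^2P_{\rho'}$. Then*
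$$(r-r')^2\le p^2+q^2+pq\,\frac{a+a'}{\sqrt{aa'}} .$$

**Remark 2 (Uncertainty sets).** In Theorems 1 and 2 the smoothing constant does not depend on $(\gamma,\sigma)$. Hence, for every collection $\Gamma$ of pairs $(\gamma,\sigma)$ with $\gamma$ completely monotone,
$$\inf_\alpha\sup_{\Gamma}R_h(w^\alpha)\le\frac43\inf_{w\in\mathcal W}\sup_\Gamma R_h(w),$$
with $5/4$ in place of $4/3$ if $h=1$. This bounds the long-run gain from min-max weight selection on every such set at once. It applies, for example, to any family of reversible chains as in (iii).

**Remark 3 (Nonlinear estimators).** By Proposition 2, the two factors also bound the loss of well-tuned exponential smoothing relative to the min-max estimator over all processes with given $(\gamma,\sigma)$. For a specific non-Gaussian process with a known law, a nonlinear filter may do better.

### 3.3 Averages of several smoothers

Let $\mathcal S_n$ be the set of convex combinations of at most $n$ sequences $w^\alpha$. Let $\mathcal L_n\supset\mathcal S_n$ consist of all $w\in\mathcal W$ produced by a stable linear recursion with $n$ states. That is, $w_j=c^TA^jb$ with $b,c\in\mathbb R^n$ and a real $n\times n$ matrix $A$ of spectral radius less than one. For $\mathcal C\subset\mathcal W$ define the worst-case relative excess error
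$$\kappa(\mathcal C)=\sup_{\gamma,\sigma}\ \inf_{w\in\mathcal C}\ \frac{R_1(w)}{R_1^*}-1,$$
where $\gamma$ ranges over the completely monotone variograms. Theorem 1 states that $\kappa(\mathcal S_1)=1/4$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, for all $n\ge2$,*
$$c_0\,n^{-1/2}e^{-\pi\sqrt{2n}}\le\kappa(\mathcal L_n)\le\kappa(\mathcal S_n)\le n^{C_0}e^{-\pi\sqrt{2n}} .$$

Thus $(1+o(1))\log^2(1/\delta)/(2\pi^2)$ suitably chosen smoothers come within a factor $1+\delta$ of the optimum, whatever the time scales and the noise level. Allowing negative weights, complex poles or coupled states does not reduce this number to first order.

The upper bound uses two auxiliary lemmas.

**Lemma 3.** *For every completely monotone $\gamma$ and every $\sigma$ there is a measurable $\xi:[0,1]\to[0,1]$ with $\int_0^1\xi\le R_1^*/V$ such that $f=V|\psi|^2$ for $\zeta\ne1$, where*
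$$\psi(\zeta)=\exp\int_0^1\frac{\xi(y)\,\zeta}{1-y\zeta}\,dy .$$

**Lemma 4.** *There is an absolute constant $C$ with the following property. For all $L\ge2$ and $p\in(0,1]$ there is a product $B(y)=\prod_{j=1}^N\frac{y-y_j}{1-y_jy}$, with $y_j\in(-1,1)$, $y_1=0$ and $N\le4L^2/\pi^2+3$, such that*
$$|B(y)|\le L^Ce^{-L}\max\Big\{\sqrt{\tfrac{1-y}{p}},\ \sqrt{\tfrac{p}{1-y}}\Big\}\qquad(0\le y<1).$$

### 3.4 Bounds on the variogram

Finally we drop the assumption that $Y$ has a variogram. For completely monotone $\gamma$, let $\mathcal Y(\gamma,\sigma)$ be the set of all pairs $(Y,\epsilon)$ as in Section 2 such that
$$E\|Y(t+j)-Y(t)\|^2\le\gamma(j),\qquad E\|\epsilon(t)\|^2\le\sigma^2\qquad\text{for all }t,j .$$
The members of this set may be nonstationary, and their own drift need not be completely monotone. The worst-case long-run cumulative error of an estimator is
$$G(\hat Y)=\sup_{\mathcal Y(\gamma,\sigma)}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|\hat Y(t)-Y(t+1)\|^2 .$$

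**Theorem 4.** *The infimum of $G(\hat Y)$ over all estimators equals $V-\sigma^2$, and $G(\hat Y[w])=R_1(w)$ for all $w\in\bigcup_n\mathcal S_n$. In particular, the best exponential smoother is within a factor $5/4$ of the min-max value, and the best average of $n$ smoothers is within a factor $1+\kappa(\mathcal S_n)$.*

For these uncertainty sets, this solves the long-run version of the cumulative problem in Remark 2 of den Boer (2013), without restricting the form of the estimator.

## 4 Discussion

Exponential smoothing is exactly optimal only for special models, but its loss is uniformly small over all completely monotone drifts. Relative to the optimal linear or min-max forecast, its mean squared error is larger by at most one quarter one step ahead, and by at most one third at any horizon. The proofs show where the worst cases lie. Both constants are approached by a single AR(1) component, so adding further time scales does not worsen the guarantee.

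The results have limits. They concern long-run errors and a well-chosen smoothing constant, and they require the noise to be uncorrelated with the process. They do not cover seasonality or persistent trends. In particular, the bound $\gamma(j)=d^2j^2$, which corresponds to the bounded one-step changes behind den Boer's seven percent, is not completely monotone.

Several questions remain. First, we have not determined the sharp constant for a fixed horizon $h\ge2$, or the exact value of $\kappa(\mathcal S_2)$. Second, inventory control calls for forecasts of sums over a lead time, for which a separate analysis is needed. Third, the quantity $R_h(w^\alpha)+\sigma^2$ is the mean squared error of an observable forecast, so $\alpha$ can be fitted from data. Finite-sample guarantees for the fitted smoother would be useful.

## Appendix: proofs

We often replace $\rho\in(-1,1)$ by $a=(1-\rho)/(1+\rho)\in(0,\infty)$. For two such pairs,
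$$\rho-\rho'=\frac{2(a'-a)}{(1+a)(1+a')},\qquad 1-\rho\rho'=\frac{2(a+a')}{(1+a)(1+a')}.\tag{5}$$
We parametrize exponential smoothing by $k=\|w^\alpha\|^2=\alpha/(2-\alpha)\in(0,1]$. Its transfer function $W^\alpha=\alpha/(1-(1-\alpha)\zeta)$ satisfies $|W^\alpha|^2=(1+k)\operatorname{Re}W^\alpha-k$ on the circle. Put
$$x=W^\alpha(\rho)=\frac{k(1+a)}{k+a},\qquad\text{so that}\qquad 1-x=\frac{a(1-k)}{k+a}.\tag{6}$$
By Poisson's formula and (2),
$$b_h(w^\alpha,\rho)=1-sx-k(1-x),\qquad s=2\rho^h-1 .\tag{7}$$
For $h=1$ this equals $a(1+k)^2/(a+k)$.

**Proof of Proposition 1.** Let $\Delta(t)=Y(t)-Y(t-1)$ and $\tau_j=\sum_{i>j}w_i$. The $\tau_j$ are absolutely summable, and
$$Y(t+h)-\sum_{j=0}^{t-1}w_jY(t-j)=\sum_{i=1}^h\Delta(t+i)+\sum_{j=0}^{t-2}\tau_j\Delta(t-j)+\tau_{t-1}Y(1).$$
The last term tends to zero in $L^2$. Polarization of (1) gives $E\langle\Delta(t),\Delta(t+l)\rangle=\int c_\rho(l)\,\mu(d\rho)$, where $c_\rho(0)=1$ and $c_\rho(l)=-\frac12(1-\rho)\rho^{|l|-1}$ for $l\ne0$.

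Let $u=(1,\dots,1,\tau_0,\tau_1,\dots)$, with $h$ leading ones. By dominated convergence, (3) holds with $\beta_h(w,\rho)=\sum_{i,j}u_iu_jc_\rho(i-j)$, and this function is continuous on $[0,1]$.

It remains to identify it. A stationary AR(1) process $X$ with unit variance has spectral density $P_\rho$ and corresponds to a point mass $2-2\rho$ at $\rho$. Since $X(t+h)-\rho^hX(t)$ has variance $1-\rho^{2h}$ and is uncorrelated with the past, its limiting error is (2). Hence $(2-2\rho)\beta_h=b_h$. ∎

**Proof of Proposition 2.** We use one coordinate and set the others to zero. Let $(\Delta(t))_{t\in\mathbb Z}$ be stationary, centered and Gaussian, with the covariances found above. Let $(\epsilon(t))_{t\in\mathbb Z}$ be i.i.d. $N(0,\sigma^2)$ and independent of $\Delta$. Define $Y$ on $\mathbb Z$ by its increments $\Delta$ and by $Y(0)=-\epsilon(0)$. Then $(Y(t))_{t\ge1}$ is independent of $(\epsilon(t))_{t\ge1}$.

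Since $z(0)=0$, every estimator $\hat Y(t)$ is a function of the differences $z(i)-z(i-1)$, $i\le t$. By Gaussianity, the best predictor of $Y(t+h)-z(t)$ from these differences is an $L^2$-limit of finite linear combinations of them. Adding $z(t)$ to such a combination gives $\sum_jw_jz(t-j)$ for a finitely supported $w\in\mathcal W$. Its error is $R_h(w)\ge R_h^*$. ∎

**Proof of Lemma 1.** On the circle,
$$\rho|1-\theta\zeta|^2-\theta|1-\rho\zeta|^2=(\rho-\theta)(1-\rho\theta).$$
Multiply by $|D|^2/|1-\rho\zeta|^2$ and average. The analytic function $D(1-\theta\zeta)/(1-\rho\zeta)$ equals 1 at the origin, so its norm is at least 1. Also $\|D\|_2^2=1+\|w\|^2$. Therefore
$$(\rho-\theta)(1-\rho\theta)\frac{b_1(w,\rho)}{1-\rho^2}\ge\rho-\theta(1+\|w\|^2),$$
which is the assertion. ∎

**Proof of Theorem 1.** Here $k=\min\{1,\frac54\|w\|^2\}$, so the noise term in (3) grows by at most the factor $5/4$. By Proposition 1 it suffices to prove $b_1(w^\alpha,\rho)\le\frac54b_1(w,\rho)$ for all $\rho\in[0,1)$.

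Apply Lemma 1 with $\theta=(1-a-2k)/(1+a+2k)$. We have $\theta\|w\|^2\le\frac45\theta k$. Indeed, either $\|w\|^2=\frac45k$, or else $k=1$, $\|w\|^2\ge\frac45$ and $\theta<0$. Using (5) we obtain
$$b_1(w,\rho)\ge\frac{a\,(1+a+2k)\big(4+a^2+2k(1+a)\big)}{5(1+a)(a+k)} .$$
Moreover,
$$(1+a+2k)\big(4+a^2+2k(1+a)\big)-4(1+a)(1+k)^2=a^2(1+a)+2k\big(a^2+(1-a)^2\big)\ge0 .$$
Hence $b_1(w,\rho)\ge\frac45\,a(1+k)^2/(a+k)=\frac45\,b_1(w^\alpha,\rho)$. Taking the infimum over $w$ shows that the supremum in the theorem is at most $5/4$.

For sharpness, let $\sigma=1$ and let $Y$ be a centered stationary AR(1) process with coefficient $\rho$ and variance $16a/9$. For every $\alpha$,
$$R_1(w^\alpha)\ge\frac{16a^2}{9(a+k)}+k\ge\frac{5a}{3}.$$
The steady-state Kalman predictor has error $e$, the positive solution of
$$e=\frac{\rho^2e}{1+e}+\frac{16a}{9}(1-\rho^2).$$
As $a\to0$ this gives $e=(\frac43+o(1))a$. The Kalman weights decay geometrically but do not sum to one. Spreading the missing mass evenly over $N$ lags changes the error by $o(1)$ as $N\to\infty$. Thus $R_1^*\le e$, and the ratio tends to $5/4$. ∎

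**Proof of Lemma 2.** The analytic function $F=\sqrt{1-\rho^2}\,(W-r)/(1-\rho\zeta)$ has norm $p$. By Cauchy–Schwarz, $|F(y)|\le p/\sqrt{1-y^2}$ for $y\in(-1,1)$. With $v=(1-y)/(1+y)$ and (5), this reads
$$|W(y)-r|\le p\,\frac{a+v}{2\sqrt{av}} .$$
Add the corresponding inequality for $r'$ and minimize over $v>0$. The result is
$$(r-r')^2\le\Big(\frac p{\sqrt a}+\frac q{\sqrt{a'}}\Big)\big(p\sqrt a+q\sqrt{a'}\big),$$
which is the assertion. ∎

**Proof of Theorem 2.** Fix $w$ and $h$. We say that $k$ *fails at* $\rho\in[0,1)$ if $b_h(w^\alpha,\rho)>\frac43b_h(w,\rho)$. Put $r=\rho^h$, $s=2r-1$ and $p^2=\oint|W-r|^2P_\rho$. By (2) and (7), failure is equivalent to
$$4p^2<s(s+2-3x)-3k(1-x)=3(1-x)(s-k)-s(1-s).\tag{8}$$
This is impossible if $s=0$. Define
$$\mathcal A=\{k: k\text{ fails at some }\rho\text{ with }s>0\},$$
$$\mathcal B=\{k: k\text{ fails at some }\rho\text{ with }s<0\}\cup\{k:k>\tfrac43\|w\|^2\}.$$
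By Proposition 1, any $k\in(0,1]$ outside $\mathcal A\cup\mathcal B$ has the required property.

Both sets are relatively open in $(0,1]$. For $k=1$ we have $x=1$, so (8) shows that $1\notin\mathcal A$. On the other hand, $\mathcal A$ is not empty. By Proposition 1 there is a $\rho$ with $s>0$ and $b_h(w,\rho)<3/4$, and at this $\rho$ the error (7) tends to 1 as $k\to0$. Since $(0,1]$ is connected, it suffices to show that $\mathcal A$ and $\mathcal B$ are disjoint.

Suppose that $k\in\mathcal A\cap\mathcal B$, and let $k$ fail at $\rho$ with $s>0$. Then $\rho>1/2$, so $a<1/3$. By (8), $x<1$ and $s>k$.

*Case 1: $k>\frac43\|w\|^2$.* We apply Lemma 2 with $\rho'=r'=0$. Then $a'=1$ and $4q^2=4\|w\|^2<3k$. Put $u=3x(s-k)>0$. Since $4r^2=(1+s)^2$, the first form of (8) gives
$$4(r^2-p^2-q^2)>1+3sx+3k(1-x)-3k=1+u .$$
By (6), $k(1+a)(1-x)/a=x(1-k)$. The second form of (8) therefore gives
$$\Big(4pq\,\frac{1+a}{\sqrt a}\Big)^2\le\frac{9k(1-x)(s-k)(1+a)^2}{a}=3u(1-k)(1+a)\le4u\le(1+u)^2 .$$
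Together, these inequalities contradict Lemma 2.

*Case 2: $k$ also fails at some $\rho'$ with $r'=(\rho')^h<1/2$.* Then $a<a'\le1$ and $x'\le x$. Put $\bar s=1-2r'\in(0,1]$ and $q^2=\oint|W-r'|^2P_{\rho'}$, and let
$$A=s+2-3x,\qquad A'=\bar s-2+3x',\qquad\delta=3(x-x').$$
By (8), $4p^2<sA$ and $4q^2<\bar sA'$. In particular $A$ and $A'$ are positive. Since $2(r-r')=s+\bar s=A+A'+\delta$,
$$4\big((r-r')^2-p^2-q^2\big)>s(A'+\delta)+\bar s(A+\delta)\ge2\sqrt{s\bar s(A+\delta)(A'+\delta)} .\tag{9}$$
We have $A\le3(1-x)$ and $A'\le3x'$. With (6), this yields
$$\frac{(A+\delta)(A'+\delta)}{AA'}\ge\frac{1-x'}{1-x}\cdot\frac{x}{x'}=\frac{a'(1+a)}{a(1+a')}\ge\frac{a+a'}{2a}\ge\frac{(a+a')^2}{4aa'} .$$
The second inequality is equivalent to $(a'-a)(1-a')\ge0$, and the third to $a'\ge a$. Hence the right side of (9) is at least
$$\sqrt{sA\,\bar sA'}\;\frac{a+a'}{\sqrt{aa'}}\ge4pq\,\frac{a+a'}{\sqrt{aa'}} .$$
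This again contradicts Lemma 2, and the upper bound follows.

For sharpness, let $\sigma=0$ and let $Y$ be a centered stationary AR(1) process with unit variance and $\rho^h=1/2$. By (6) and (7), $R_h(w^\alpha)=1-k(1-x)\ge1-a$ for all $\alpha$. The forecast $Y(t)/2$ has error $3/4$, and spreading the missing weight as before gives $R_h^*\le3/4$. As $h\to\infty$ we have $a\to0$. ∎

**Proof of Lemma 3.** First suppose that $\mu$ has finite support, with nonzero atoms at $\rho_1<\dots<\rho_N$. As a function of $u=\zeta+1/\zeta$,
$$f=\nu_0+\sum_{i=1}^N\frac{\nu_i}{\rho_i+1/\rho_i-u},\qquad\nu_0\ge\sigma^2,\quad\nu_i>0 .$$
This function has one zero between any two consecutive poles. It has one more beyond the largest pole, located at infinity if $\nu_0=0$. Consequently
$$f=V\prod_i\frac{|1-\lambda_i\zeta|^2}{|1-\rho_i\zeta|^2},\qquad0\le\lambda_1<\rho_1<\lambda_2<\dots<\lambda_N<\rho_N .$$
The constant is $V$ because $\oint\log|1-y\zeta|=0$ for $y\in[0,1]$.

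Let $\xi$ be the indicator of $\bigcup_i(\lambda_i,\rho_i)$. Then $f=V|\psi|^2$. Letting $u\to\infty$ gives
$$\frac{\sigma^2}{V}\le\frac{\nu_0}{V}=\prod_i\frac{\lambda_i}{\rho_i}=\exp\Big(-\int_0^1\frac{\xi(y)}y\,dy\Big)\le1-\int_0^1\xi .$$
The last step holds because, for given $\int\xi$, the integral in the exponent is smallest when $\xi$ is the indicator of an interval ending at 1. By (4), this is the stated bound.

A general $\mu$ is a weak limit of finitely supported measures with the same mass. The corresponding functions $f$ converge pointwise for $\zeta\ne1$. They lie between a fixed positive constant and a fixed multiple of $|1-\zeta|^{-2}$, so the values $V$ converge too. Any weak-$*$ limit point of the functions $\xi$ in $L^\infty[0,1]$ has the required properties. ∎

**Proof of Lemma 4.** Write $(1-y)/(1+y)=pe^t$, and define $t_j$ from $y_j$ in the same way. By (5), the $j$-th factor of $B$ has modulus $e^{-\phi(t-t_j)}$, where
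$$\phi(u)=-\log\tanh(|u|/2),\qquad\int_{\mathbb R}\phi=\pi^2/2 .$$
The density $d(u)=\frac2{\pi^2}(L-|u|/2)$ on $[-2L,2L]$ has mass $4L^2/\pi^2$. Divide this interval into $\lceil4L^2/\pi^2\rceil$ cells of mass at most one. Place a zero at each endpoint of a cell, and add $y_1=0$.

Fix a $t$ that is not an endpoint. On a cell not containing $t$, the integral of $\phi(t-u)d(u)$ is at most the value of $\phi(t-\cdot)$ at the nearest endpoint. Different cells use different endpoints. A cell containing $t$ contributes at most
$$L\int_{|u|<1/L}\phi+\phi(1/L)=O(\log L).$$
Therefore
$$\sum_j\phi(t-t_j)\ge\frac2{\pi^2}\int_{\mathbb R}\phi(u)\Big(L-\frac{|t|}2-\frac{|u|}2\Big)du-O(\log L)=L-\frac{|t|}2-O(\log L).$$
The lemma follows, since $pe^t$ lies between $(1-y)/2$ and $1-y$. ∎

**Proof of Theorem 3.**

*Upper bound.* By Theorem 1 we may assume that $n$ is large. Let $p=R_1^*/V\in(0,1]$ and take $\xi,\psi$ from Lemma 3. Take $B$ from Lemma 4 with $L=\pi\sqrt{(n-4)/2}$, so that $N/2+2\le n$. Put
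$$\eta=L^Ce^{-L}<1,\qquad\delta=\eta^2p,\qquad J=[0,1-\delta],\qquad Q(y)=\prod_j(1-y_jy).$$

We first replace $\xi$ by an indicator. Consider all $\chi:J\to[0,1]$ with
$$\int_J(\xi-\chi)\frac{y^i}{Q(y)}\,dy=0\qquad(0\le i<N).\tag{10}$$
By weak-$*$ compactness, one of them maximizes $\int_J\chi y^N/Q$. Its vector of $N+1$ moments lies on the boundary of the convex set of moment vectors of all functions $J\to[0,1]$. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most $N$ such that $\chi$ maximizes $\int_J\chi P/Q$ among all these functions. Hence $\chi$ is a.e. the indicator of $\{P>0\}\cap J$, a union of at most $N/2+1$ intervals.

Add the interval $[1-\delta,1]$. Up to a null set, the union consists of disjoint intervals $[\lambda_i,\rho_i]$ with $0\le\lambda_1<\rho_1<\dots<\lambda_l<\rho_l=1$ and $l\le n$. Define
$$D(\zeta)=\prod_{i=1}^l\frac{1-\rho_i\zeta}{1-\lambda_i\zeta}=\sum_{i=1}^l\pi_i\frac{1-\zeta}{1-\lambda_i\zeta},\qquad\pi_i=\frac{\prod_{j<l}(\lambda_i-\rho_j)}{\prod_{j\ne i}(\lambda_i-\lambda_j)} .$$
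By interlacing, $\pi_i>0$, and $D(0)=1$ gives $\sum_i\pi_i=1$. Thus $D=1-\zeta W$ for $w=\sum_i\pi_iw^{1-\lambda_i}\in\mathcal S_n$. Moreover $D\psi=\exp(g_0+g_1)$, where
$$g_0=\int_{1-\delta}^1\frac{(\xi-1)\zeta}{1-y\zeta}\,dy,\qquad g_1=\int_J\frac{(\xi-\chi)\zeta}{1-y\zeta}\,dy .$$
On the unit disc, $\operatorname{Re}\frac{\zeta}{1-y\zeta}\ge-1$ and $|1-y\zeta|\ge1-y$. Also $\|(1-y\zeta)^{-1}\|_2\le(1-y)^{-1/2}$. Hence $\operatorname{Re}g_0\le1$ and $\|g_0\|_2\le2\eta\sqrt p$.

Since $B(1/\zeta)B(\zeta)=1$, the function $y\mapsto(1-B(y)B(\zeta))/(1-y\zeta)$ is a polynomial of degree less than $N$ divided by $Q$. So (10) implies
$$g_1=\zeta B(\zeta)\int_J\frac{(\xi-\chi)B(y)}{1-y\zeta}\,dy .$$
Because $y_1=0$, the degree of $Q$ is less than $N$. Then (10) also gives $\int_J\chi=\int_J\xi$, so that $\int_J|\xi-\chi|\le2p$. We use this bound where $1-y\ge p$, and $|\xi-\chi|\le1$ where $\delta\le1-y\le p$. Lemma 4 then gives
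$$\sup|g_1|\le2\eta+2\le4,\qquad\|g_1\|_2\le2\eta\sqrt p\,\big(1+\log(1/\eta)\big).$$
Thus $D\psi$ is bounded and analytic in the disc, equals 1 at the origin, and satisfies $|D\psi-1|\le e^5|g_0+g_1|$. By (4),
$$\frac{R_1(w)}{R_1^*}-1=\frac{\|D\psi-1\|_2^2}{p}=O\big(\eta^2(1+\log(1/\eta))^2\big)\le n^{C_0}e^{-\pi\sqrt{2n}} .$$

*Lower bound.* Now let $L=\pi\sqrt{n/2}$ and $q=e^{-2L}/4$. For $|t|\le2L$ define $\lambda$ by $(1-\lambda)/(1+\lambda)=qe^t$. Then $3/5\le\lambda<1$ and $qe^t\le1-\lambda\le2qe^t$. Let $\nu$ be the image under $t\mapsto\lambda$ of the measure $\frac q{8L}\min\{e^t,1\}\,dt$. Its mass is at most $q/2$, and $\int(1-\lambda)^{-1}\nu(d\lambda)\le1/2$. Put
$$F(\zeta)=\int\frac{\nu(d\lambda)}{1-\lambda\zeta},\qquad\psi=\frac1{1-\zeta F}.$$
On the closed disc $|F|\le1/2$, so $2/3\le|\psi|\le2$.

We claim that $|\psi|^2$ is the function $f$ of a completely monotone model with $V=1$ and $R_1^*\le q$. On $L^2(\nu)$, let $\Lambda$ be multiplication by $\lambda$ and let $e$ be the constant function 1. By Cauchy–Schwarz, $ee^*\le(I-\Lambda)/2$. So the self-adjoint operator $M=\Lambda+ee^*$ has its spectrum in $[3/5,1)$. The Sherman–Morrison formula gives $\psi=1+\zeta\, e^*(I-\zeta M)^{-1}e$. By the spectral theorem,
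$$\psi(\zeta)=\int\frac{\chi(d\rho)}{1-\rho\zeta},$$
where $\chi$ is a probability measure with mass $p=e^*M^{-1}e\in(0,q]$ on $[3/5,1)$ and mass $1-p$ at 0. On the circle we have the identity
$$\operatorname{Re}\frac1{(1-\rho\zeta)(1-\rho'\bar\zeta)}=\frac{P_\rho+P_{\rho'}}{2(1-\rho\rho')}.$$
It shows that $|\psi|^2=\int P_\rho\,\psi(\rho)\,\chi(d\rho)$. This is $f$ for $\sigma^2=1-p$ and $\mu(d\rho)=2(1-\rho)\psi(\rho)\chi(d\rho)$ on $\rho>0$. Since $\psi$ has no zeros in the closed disc and $\psi(0)=1$, we have $V=1$ and $R_1^*=p$. This proves the claim.

For every $w\in\mathcal W$, (4) now gives
$$R_1(w)-R_1^*=\|D\psi-1\|_2^2\ge\tfrac49\|W-F\|_2^2 .\tag{11}$$
Let $w_j=c^TA^jb$, and let $B$ be the Blaschke product whose $n$ zeros are the eigenvalues of $A$. It has real coefficients. Put
$$K(\zeta)=(1+qe^{-2L}-\zeta)^{-1/2}.$$
Then $\|B^2K\|_2^2=\|K\|_2^2=O(L)$, and $K(\lambda)\ge(3qe^t)^{-1/2}$ on the support of $\nu$. By the Cayley–Hamilton theorem, $\langle W,B^2K\rangle=c^T(B^2K)(A)\,b=0$. Therefore
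$$\langle F-W,B^2K\rangle=\int B(\lambda)^2K(\lambda)\,\nu(d\lambda)\ge\frac{\sqrt{q/3}}{8L}\int_{-2L}^{2L}B(\lambda)^2e^{-|t|/2}\,dt .$$
In the variable $a=qe^t$, each factor of $B$ has modulus
$$\frac{|a-a_j|}{|a+\bar a_j|}\ge\frac{\big|a-|a_j|\big|}{a+|a_j|}$$
for some $a_j$ with positive real part. Since $\int\phi=\pi^2/2$, it follows that $\int_{-2L}^{2L}\log B^2\,dt\ge-n\pi^2=-2L^2$. By Jensen's inequality, the average of $B^2e^{-|t|/2}$ over $[-2L,2L]$ is at least
$$\exp\Big(-\frac{2L^2+2L^2}{4L}\Big)=e^{-L}.$$
By Cauchy–Schwarz, $\|W-F\|_2^2$ is thus at least a constant times $qe^{-2L}/L$. Insert this in (11) and divide by $R_1^*\le q$. ∎

**Proof of Theorem 4.** Let $w\in\mathcal S_n$. These weights are non-increasing and decay geometrically. Take $(Y,\epsilon)\in\mathcal Y(\gamma,\sigma)$, extend $Y$ by zero to $t\le0$, and put $g_l(t)=E\|Y(t)-Y(t-l)\|^2$. Then $g_l(t)=O(l^2)$ uniformly in $t$, and $g_l(t)\le\gamma(l)$ for $t>l$. Since the weights sum to one,
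$$E\Big\|Y(t+1)-\sum_{j\ge0}w_jY(t-j)\Big\|^2=\sum_{l\ge1}w_{l-1}\,g_l(t+1)-\sum_{l\ge1}\sum_{j\ge0}w_jw_{j+l}\,g_l(t-j).$$
Sum over $t\le T$. Replacing $g_l(t-j)$ by $g_l(t+1)$ changes the total by $O\big(\sum_{j,l}w_jw_{j+l}(j+1)l^2\big)=O(1)$. After this replacement, the coefficient of $g_l(t+1)$ is
$$c_l=w_{l-1}-\sum_{j\ge0}w_jw_{j+l}\ge0,$$
because $w_{j+l}\le w_{l-1}$. So the long-run error is at most $\sum_lc_l\gamma(l)+\sigma^2\|w\|^2$. Equality holds if $Y$ has variogram $\gamma$ and the noise has level exactly $\sigma^2$. By Proposition 1, $G(\hat Y[w])=R_1(w)$.

Proposition 2 gives $G(\hat Y)\ge R_1^*$ for every estimator. Letting $n\to\infty$ in Theorem 3 shows that the infimum equals $R_1^*=V-\sigma^2$. The remaining assertions follow from Theorem 1 and the definition of $\kappa$. ∎

## References

J.-E. Andersson. Best rational approximation to Markov functions. *Journal of Approximation Theory*, 76(2):219–232, 1994.

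D. R. Cox. Prediction by exponentially weighted moving averages and related methods. *Journal of the Royal Statistical Society, Series B*, 23(2):414–422, 1961.

A. V. den Boer. Robust estimation of time-varying processes. Manuscript, University of Twente, 2013.

J. Franke. Minimax-robust prediction of discrete time series. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 68:337–364, 1985.

T. Ganelius. Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae, Series A I*, 2:129–145, 1976.

E. S. Gardner. Exponential smoothing: The state of the art, part II. *International Journal of Forecasting*, 22(4):637–666, 2006.

U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, Berkeley, 1958.

M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, Providence, 1977.

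J. Ledolter and G. E. P. Box. Conditions for the optimality of exponential smoothing forecast procedures. *Metrika*, 25(1):77–93, 1978.

J. F. Muth. Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association*, 55(290):299–306, 1960.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11(1):11–14, 1964.

T. Proietti. Exponential smoothing, long memory and volatility prediction. CREATES Research Paper 2015-51, Aarhus University, 2015.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

G. C. Tiao and D. Xu. Robustness of maximum likelihood estimates for multi-step predictions: The exponential smoothing case. *Biometrika*, 80(3):623–641, 1993.
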